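# Parameterized Uniformity Testing When No Huge Object Can Be Read in Full

Claude

*Autonomous unpublished manuscript*

### Abstract

In the Huge Object model, a tester samples a distribution on $\{0,1\}^n$ and pays for each bit it reads. Canonne, Sen, and Yang showed that uniformity on an unknown set of size $m$ can be tested with about $s$ samples and $s+n(m/s)^2$ queries, for $m^{2/3}\le s\le m$. Their tester reads some samples in full. We prove that this is essentially unavoidable, and we determine the cost of reading at most a fraction $\rho$ of each sample.

Fix $\rho\in(0,1)$ and a small constant distance parameter, and let $m\le n^{O(1)}$. The exponent $2$ in the tradeoff then becomes $\beta=4\max\{1,(1-\rho)/\rho\}$. Our upper and lower bounds match up to $m^{o(1)}$ factors for $s\le m^{1-\Omega(1)}$, and the lower bounds hold for fully adaptive testers. In particular, the sample complexity is $m^{\beta/(\beta+1)\pm o(1)}$. It is $\Theta(m^{4/5})$ whether one may read 51% or 99% of each sample. Below one half its exponent rises, and it tends to $1$ as $\rho\to0$.

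## 1 Introduction

Goldreich and Ron [GR23] introduced the Distribution over Huge Objects (DoHO) model for data items that are too long to read. A tester receives independent samples from a distribution on $\{0,1\}^n$ and inspects them through bit queries. Distances between distributions are measured by the earth mover distance (EMD) over the relative Hamming metric.

A central problem in this model is *$m$-uniformity*: is the distribution uniform on some set of $m$ strings? For a constant distance parameter, $\tilde O(m)$ samples and queries suffice [GR23]. Reading every sample in full lowers the number of samples to $O(m^{2/3})$ [BC17, DKS18, CSY25]. Canonne, Sen, and Yang [CSY26] recently interpolated between these two results. Their adaptive tester uses $\tilde O(s)$ samples and $\tilde O(s+n(m/s)^2)$ queries, which gives $\tilde O(m^{2/3}n^{1/3})$ queries when $m\ge n$. They also gave an adaptive query lower bound of $\tilde\Omega(mn/s)$, for $s$ up to about $m^{3/4}$.

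**The question.** The tester of [CSY26] reads few bits of most samples, but it confirms collisions by reading all $n$ bits of the samples involved. The model was designed for settings where that may be impossible. Call a tester *$\rho$-capped* if it reads at most $\rho n$ bits of every sample.

> *Can the tradeoff of [CSY26] be achieved by a capped tester? If not, what is the best tradeoff for each $\rho$?*

We answer the first question negatively for every fixed $\rho<1$, and we determine the exponents in the second.

### 1.1 Our results and techniques

All results assume $m\le n^{O(1)}$ and a constant distance parameter $\varepsilon$. The lower bounds need $\varepsilon\le1/200$. For $0<\rho<1$, define

$$\beta(\rho)=4\max\Big\{1,\frac{1-\rho}{\rho}\Big\},\qquad \alpha(\rho)=\frac{\beta(\rho)}{\beta(\rho)+1}=\begin{cases}4/5,&\rho\ge1/2,\\[2pt] \dfrac{4(1-\rho)}{4-3\rho},&\rho\le 1/2.\end{cases}$$

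**Theorem 1.1** (Upper bound; informal, see Theorem 3.1). *Fix $\rho$. For $m^{\alpha(\rho)+o(1)}\le s\ll m$, there is a $\rho$-capped tester with $O(s)$ samples and $O(s\log m)+n(m/s)^{\beta(\rho)}m^{o(1)}$ queries.*

**Theorem 1.2** (Reading most of each sample; see Theorems 3.1 and 4.1). *For fixed $\rho\in(1/2,1)$, the sample complexity of $\rho$-capped $m$-uniformity testing is $\Theta(m^{4/5})$. A lower bound of $m^{4/5-o(1)}$ holds even when $1-\rho=m^{-o(1)}$.*

**Theorem 1.3** (Lower bound for every cap; informal, see Theorem 5.1). *Fix $\rho$. Every $\rho$-capped tester, adaptive or not, with $s\le m^{1-\Omega(1)}$ samples and $q$ queries satisfies*
$$\min\{s,\;q/n\}\ \ge\ (m/s)^{\beta(\rho)-o(1)}.$$

| Cap | Fewest samples | Queries when using $s$ samples | Fewest queries ($m\ge n$) |
|---|---|---|---|
| None (upper bounds of [CSY26]) | $m^{2/3}$ | $s+n(m/s)^2$ | $m^{2/3}n^{1/3}$ |
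| $1/2\le\rho<1$ | $m^{4/5}$ | $s+n(m/s)^4$ | $m^{4/5}n^{1/5}$ |
| $\rho=1/3$ | $m^{8/9}$ | $s+n(m/s)^8$ | $m^{8/9}n^{1/9}$ |
| Any fixed $\rho<1$ | $m^{\alpha}$ | $s+n(m/s)^{\beta}$ | $m^{\alpha}n^{1-\alpha}$ |

*Table 1. The last three rows are tight up to $m^{o(1)}$ factors. The tradeoff column concerns feasible $s\le m^{1-\Omega(1)}$, and its term $s$ is the cost of touching each sample once.*

Since $\alpha(\rho)\to1$ as $\rho\to0$, a tester that reads $o(n)$ bits of every sample needs $m^{1-o(1)}$ samples. Among such testers, the original one of [GR23] is therefore nearly optimal. We prove no new lower bound for uncapped testers.

### 1.2 The capped tester

As in [GR23, CSY26], we sort the samples into cells using $O(\log m)$ random coordinates. It then suffices to estimate how many cells contain exactly two or three samples, all of them equal.

A capped tester cannot verify equality. It can, however, count disagreements on a random $p$-fraction of the coordinates, chosen afresh for each cell. If the samples disagree on $d$ coordinates, it sees $\mathrm{Bin}(d,p)$. Estimating how often $d=0$ from such data is the core of *lossy population recovery*. Accuracy $b$ requires about $b^{-2\max\{1,(1-p)/p\}}$ observations [PSW17]. We need $b\approx(s/m)^2$, which gives the exponent $\beta$.

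### 1.3 The $m^{4/5}$ lower bound

Start with two distributions whose first two moments agree. Their expected numbers of triple collisions differ by about $s^3/m^2$. To both, add clusters of about $m/s$ distinct strings, each differing from its cluster's center in $O(1)$ random coordinates.

These clusters produce $\Theta(s)$ triples of samples, and a constant fraction of them look like true collisions to any capped tester. Their number fluctuates by about $\sqrt s$. This hides the signal until $s^3/m^2\approx\sqrt s$, that is, until $s\approx m^{4/5}$.

### 1.4 The lower bound for every cap

For $\rho<1/2$, the added clusters must cancel most of the signal. Hard instances for population recovery suggest how, but there are two obstacles.

First, all strings of a yes-instance must be distinct. A collision must therefore be imitated by a tuple in which *every* sample has flipped coordinates of its own. We arrange this, with no loss in the exponent, using a multivariate version of the extremal function of population recovery (Lemma 5.2).

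Second, a cluster of $K$ strings produces true collisions at rate $1/K$. These leak information, since two copies of a string let the tester read $2\rho n$ of its bits. We cancel the $1/K$ term by using atoms of mass $1/(2m)$ and $2/m$ in the no-instance (Lemma 5.3). The remaining error, of order $1/K^2$, is treated as a new signal and canceled in turn. This iteration contracts as long as the canceling polynomial has norm at most a small multiple of $K^2$, and that threshold gives the exponent $\beta$.

### 1.5 Related work

The closest work is [CSY26]. We take from it the ideas of ignoring heavy cells in the tester and of using heavy clusters as decoys in the lower bound. Heavy decoys appear earlier in lower bounds for closeness testing [Val11]. Random restrictions, and the passage from grained to uniform distributions, come from [GR23]. The use of second and third moments comes from [BC17, DKS18]. Black and Ye [BY25] subsample collisions to save queries in a different model.

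Lossy population recovery was introduced in [DRWY12]. The complex-analytic method that we use was developed in [MS13, PSW17, DOS17], and the transition at erasure rate $1/2$ was established in [PSW17]. Our Lemma 3.3 is a version of their upper bound, reproved for completeness.

Ferreira Pinto Jr. and Harms study other models in which distinct elements may be confused [FH23, FH24]. An exponent of $4/5$ also arises for uniformity testing under their parity trace.

## 2 Preliminaries

Fix an integer $C\ge1$. Throughout, $m\le n^C$, and $m$ is sufficiently large in terms of the fixed parameters. Hidden constants may depend on those parameters. Let $\varepsilon_0=1/200$.

We write $d_H$ for relative Hamming distance. The EMD between two distributions on $\{0,1\}^n$ is the minimum of $\mathbb E\,d_H(x,y)$ over their couplings.

**Definition 2.1.** An *$\varepsilon$-tester* adaptively queries bits of independent samples from $D$. With probability at least $2/3$, it accepts if $D$ is uniform on a set of size $m$, and rejects if $D$ has EMD at least $\varepsilon$ from every such distribution. It is *$\rho$-capped* if it never makes more than $\rho n$ queries to one sample. Sample and query complexities are worst-case, and we assume that no query is repeated.

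**Fact 2.2.**

1. Two vectors of independent Poisson variables, with summable means $(a_v)$ and $(b_v)$, satisfy
$$d_{TV}^2\le\sum_v(\sqrt{a_v}-\sqrt{b_v})^2\le\sum_v\min\{|a_v-b_v|,\ (a_v-b_v)^2/b_v\}.$$
2. $d_{TV}(\mathrm{Bin}(N,p),\mathrm{Poi}(Np))\le p$.
3. There is a code $\mathcal C\subseteq\{0,1\}^n$ of size $3m$ with relative distance at least $1/4$.

Item 1 holds because the Hellinger affinity is $\exp(-\frac12\sum_v(\sqrt{a_v}-\sqrt{b_v})^2)$. Item 2 is from [BH84]. Item 3 is the Gilbert–Varshamov bound.

For $0<p\le1$, let $\mathbb D_p\subset\mathbb C$ be the closed disc with center $1-p$ and radius $p$. A point $z\ne1$ lies in $\mathbb D_p$ exactly when $\operatorname{Re}\frac1{1-z}\ge\frac1{2p}$. Equivalently,

$$z\in\mathbb D_p\iff \operatorname{Re}\frac{2z}{1-z}\ge\frac{1-2p}{p},\tag{1}$$

with equality on the boundary.

## 3 A capped tester for $m$-uniformity

**Theorem 3.1.** *Fix $\varepsilon,\rho\in(0,1)$ and $p\in(0,\rho)$ with $p\le1/2$. There is a constant $A$ such that, whenever $Am^{\alpha(p)}\le s\le m/A$, there is a $\rho$-capped $\varepsilon$-tester with $O(s)$ samples and $O(s\log m+n(m/s)^{\beta(p)})$ queries.*

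Put $\delta=\varepsilon/10$ and $\ell=\lceil\delta^{-1}\ln(200m/\delta)\rceil$. Let $J$ be a sequence of $\ell$ independent uniform coordinates. A *cell* is a fiber of the map $x\mapsto x_J$. The next two lemmas are proved in Appendix A.

**Lemma 3.2.** *If $D$ is $\varepsilon$-far from $m$-uniform, then with probability at least $0.99$ over $J$,*
$$\sum_{\text{cells }U}\operatorname{dist}(mD(U),\mathbb Z)>\delta m.$$

**Lemma 3.3.** *Fix $p\in(0,1/2]$. For every $b\in(0,1)$ there is $\phi:\mathbb Z_{\ge0}\to\mathbb R$ with $\sup|\phi|=O(b^{-(1-2p)/p})$ and*
$$\big|\mathbb E\,\phi(\mathrm{Bin}(d,p))-\mathbb 1[d=0]\big|\le b\qquad\text{for all }d\ge0.$$

Set $\psi=\delta^2/50$ and take $\phi$ for $b=\psi(s/m)^2/24$. Let $\theta=A(m/s)^{\beta(p)}/s$. The lower bound on $s$ ensures that $\theta\le1$.

**Algorithm 1.**

1. Draw $\mathrm{Poi}(s)$ samples and query them on $J$. Let $N_1$ be the number of cells with exactly one sample. Set $N_2=N_3=0$.
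2. Select each cell with exactly $j\in\{2,3\}$ samples independently with probability $\theta$.
3. For each selected cell, choose a fresh $R\subseteq[n]$ by including each coordinate independently with probability $p$. Query the cell's $j$ samples on $R$. Add $\phi(u)/\theta$ to $N_j$, where $u$ is the number of coordinates in $R$ on which they do not all agree.
4. Accept if and only if $Z:=\frac1s\big(N_1-4(m/s)N_2+6(m/s)^2N_3\big)\le\psi/2$.

*Proof of Theorem 3.1.* Fix $J$. The probability that a cell $U$ receives exactly $j$ samples, all equal, is $e^{-sD(U)}\frac{s^j}{j!}\sum_{x\in U}D(x)^j$. If $\phi$ had no bias, $\mathbb EZ$ would therefore equal

$$\Psi=\sum_Ue^{-sD(U)}\sum_{x\in U}D(x)\,(mD(x)-1)^2.$$

The expected number of occupied cells is at most $s$, so $|\mathbb EZ-\Psi|\le6(m/s)^2b=\psi/4$.

The cells contribute to $Z$ independently, and $U$ is occupied with probability at most $sD(U)$. With $V=\max\{1,\sup|\phi|\}$, we get

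$$\operatorname{Var}Z\le\frac{36(m/s)^4V^2}{\theta s}=O\Big(\frac{(m/s)^{\beta(p)}}{\theta s}\Big)=O(1/A).$$

For large $A$, Chebyshev's inequality gives $|Z-\Psi|<\psi/2$ with probability at least $0.99$.

**Completeness.** If $D$ is $m$-uniform, then $\Psi=0$.

**Soundness.** Assume the conclusion of Lemma 3.2, and take $A\ge1/\delta$. Call a cell *light* if $D(U)\le1/s$. The other cells number at most $s$, so they contribute at most $s/2\le\delta m/2$ to the sum in that lemma.

Distance to $\mathbb Z$ is subadditive, and $\operatorname{dist}(w,\mathbb Z)\le2w|w-1|$ for $w\ge0$. Hence
$$\sum_{U\text{ light}}\ \sum_{x\in U}D(x)\,|mD(x)-1|\ge\delta/4.$$
By Cauchy–Schwarz, $\Psi\ge\delta^2/(16e)\ge\psi$.

**Complexity.** In expectation, at most $\theta s=A(m/s)^{\beta(p)}$ cells are selected, and each costs at most $3n$ queries. Abort if there are more than $100s$ samples, or more than $100\theta s$ selected cells, or if some $R$ has $|R|>\rho n-\ell$. This has probability at most $0.02+me^{-\Omega(n)}$. The resulting tester is $\rho$-capped and has the stated complexities. ∎

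## 4 An $m^{4/5}$ lower bound for capped testers

From now on, let $r=4C+2$.

**Theorem 4.1.** *There is $c=c(C)>0$ such that, for every $\rho\in(0,1)$, possibly depending on $m$ and $n$, every $\rho$-capped $\varepsilon_0$-tester takes at least $c(1-\rho)^rm^{4/5}$ samples.*

We first set up a framework that Section 5 also uses. A cluster of strings is described by abstract *marks*. Each mark will later flip one random coordinate.

**Definition 4.2** (Shapes and ensembles). A *shape* $\tau$ is a finite nonempty set of points. Each point $x$ has a weight $a_x\ge1/2$ and a finite set $X_x$ of marks.

- The *weight* of $\tau$ is $|\tau|=\sum_xa_x$, and its *width* is $\max_x|X_x|$.
- The shape is *flat* if all weights are $1$ and $|X_x\triangle X_{x'}|\ge r$ whenever $x\ne x'$.
- We write $\langle a\rangle$ for the shape with one unmarked point of weight $a$.

An *ensemble* is a finite nonnegative combination $y=\sum_\tau y(\tau)\,\tau$. Its weight is $|y|=\sum_\tau y(\tau)|\tau|$. It is flat if all its shapes are flat.

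**Patterns.** A *$j$-pattern* is a tuple $(X_1,\dots,X_j)$ of finite sets of marks, up to renaming the marks. Its width is $\max_i|X_i|$. A mark is *private* if it lies in just one $X_i$, and *shared* otherwise.

We identify a pattern with the monomial $\prod_{\emptyset\ne S\subseteq[j]}z_S^{c_S}$, where $c_S$ counts the marks lying in exactly the sets indexed by $S$. We write $z_i$ for $z_{\{i\}}$. Signed combinations of patterns are then polynomials. For a polynomial $P$, let $[v]P$ be the coefficient of $v$, let $P(\mathbf 1)$ be the sum of the coefficients, and let $\|P\|$ be the sum of their absolute values. This norm is submultiplicative.

Define
$$P_j(\tau)=\sum_{x_1,\dots,x_j\in\tau}a_{x_1}\cdots a_{x_j}\cdot(X_{x_1},\dots,X_{x_j}),$$
and extend $P_j$ linearly to ensembles. Then $P_j(\tau)(\mathbf 1)=|\tau|^j$. Also, $P_j(\tau)$ is *symmetric*, meaning invariant under permutations of $[j]$.

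Let $T$ be the substitution $z_i\mapsto1-\rho+\rho z_i$ for $i\in[j]$, which leaves the other variables unchanged. It describes keeping each private mark independently with probability $\rho$. We call the resulting pattern a *shadow*. The map $T$ is multiplicative, preserves $P(\mathbf 1)$ and nonnegativity of coefficients, and does not increase norms.

**Definition 4.3** (Ideal experiment). For a $\rho$-capped tester with $s$ samples, put $t=10s/m$. The experiment $\mathcal I(y)$ runs as follows.

1. For each $j\ge1$ and each $j$-pattern $v$, independently create $\mathrm{Poi}\big(\frac m{10}\frac{t^j}{j!}[v]TP_j(y)\big)$ *groups* of $j$ samples with shadow $v$.
2. Give the groups distinct uniformly random centers from $\mathcal C$. Shuffle all samples and give the first $s$ to the tester. If there are too many groups or too few samples, the outcome is rejection.
3. In each group, independently give every shared mark a uniform position in $[n]$. Independently give every private mark a time in $\{1,\dots,\lfloor\rho n\rfloor\}$, each with probability $1/(\rho n)$, and no time with the remaining probability.
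4. Suppose the $u$-th query to a sample asks for position $k$. Return bit $k$ of its center, flipped once for each of its shared marks at position $k$ and once for each of its private marks with time $u$.

**Lemma 4.4** (Reduction). *Let $\kappa=10^{-6}$. Let $y_{\rm yes},y_{\rm no}$ be ensembles of weight at most $4$, with $y_{\rm yes}$ flat and $y_{\rm no}(\langle1/2\rangle)\ge3$. Suppose that all their shapes have width at most $n/20$ and satisfy $t|\tau|\le\kappa$, and that*

$$\Big|\sum_{j\ge1}\frac{t^{j-1}}{(j-1)!}\big(P_j(y_{\rm no})-P_j(y_{\rm yes})\big)(\mathbf 1)\Big|\le\frac{\kappa}{\sqrt{mt}}.\tag{2}$$

*Then there is $\lambda\in[5,10]$ with the following property. The acceptance probabilities of any $\rho$-capped $\varepsilon_0$-tester with $s$ samples in $\mathcal I(y_{\rm yes}+\lambda\langle1\rangle)$ and in $\mathcal I(y_{\rm no}+\lambda\langle1\rangle)$ differ by at least $1/4$.*

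*Proof.* **The instances.** Let $y$ be either ensemble. For each $\tau$, independently create $\mathrm{Poi}(\frac m{10}y(\tau)e^{t|\tau|})$ clusters of shape $\tau$. Their total weight $W$ satisfies

$$\mathbb EW=\frac m{10}\sum_{j\ge1}\frac{t^{j-1}}{(j-1)!}P_j(y)(\mathbf 1)\le0.41m,\qquad\operatorname{Var}W\le\frac{\kappa m}{t}.$$

Thus $\Pr[W>m]\le4\kappa/(mt)\le\kappa$, and we count this event as an error. Otherwise, add $\lfloor m-W\rfloor$ *filler* clusters of shape $\langle1\rangle$. If $W$ is not an integer, add one more unmarked point of weight less than $1$, as its own cluster, so that the total weight is $m$.

Give the clusters distinct uniformly random centers from $\mathcal C$. Give every mark of every cluster an independent uniform position. A point $x$ becomes the string obtained from its center by flipping the position of each mark in $X_x$. It receives probability $a_x/m$.

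**The yes-instance is $m$-uniform with probability $1-o(1)$.** It has $m$ points of weight $1$, and points in different clusters give different strings. Two points in the same cluster differ in at least $r$ marks. Condition on the positions of all but $r$ of these marks.

For the strings to coincide, the XOR of $r$ random unit vectors must equal a fixed vector. Outside that vector's support, the $r$ positions can take at most $r/2$ distinct values. This has probability $O(n^{-r/2})=o(m^{-2})$, and a union bound applies.

**The no-instance is $\varepsilon_0$-far with probability $1-o(1)$.** With that probability, it has at least $m/4$ clusters of shape $\langle1/2\rangle$. The balls of radius $1/10$ around their centers are disjoint. Each ball is at distance at least $1/10$ from the strings of all other clusters.

An $m$-uniform distribution gives each ball mass $0$ or at least $1/m$. In any coupling, mass at least $1/(2m)$ must therefore leave or enter each ball while traveling distance at least $1/10$. Each piece of mass is counted at most twice. The EMD is at least $\frac12\cdot\frac m4\cdot\frac1{2m}\cdot\frac1{10}=\frac1{160}$.

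**Sampling.** Draw $\mathrm{Poi}(10s)$ samples. There are fewer than $s$ with probability below $0.002$. A cluster of shape $\tau$ yields exactly $j$ samples, with pattern $v$, with probability $e^{-t|\tau|}\frac{t^j}{j!}[v]P_j(\tau)$. By Poisson splitting, the numbers of non-filler groups with each pattern are independent Poisson variables with means $\frac m{10}\frac{t^j}{j!}[v]P_j(y)$.

**The fillers.** Let $F=m-\mathbb EW_{\rm yes}\in[0.59m,m]$. Given the other clusters, the number of sampled fillers is $\mathrm{Bin}(\lfloor m-W\rfloor,1-e^{-t})$. Replace it by an independent $\mathrm{Poi}(F(1-e^{-t}))$ variable, and drop the fractional point.

By (2) and the variance bound, $\mathbb E|\lfloor m-W\rfloor-F|\le1+2\sqrt{\kappa m/t}$ for both ensembles. Also $t\le2\kappa$. By Fact 2.2, the change in total variation is at most
$$2t+\big(1+2\sqrt{\kappa m/t}\big)\sqrt{t/F}<0.006.$$
The fillers now contribute exactly as the ensemble $\lambda\langle1\rangle$ would, where $\lambda=10e^{-t}F/m$.

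**Passing to shadows.** Fix the tester's coins, the groups with their patterns and centers, and the order of the samples. A given transcript specifies an ordered list of at most $\rho n$ distinct queries to each sample. Its probability is the probability that these fixed lists receive the specified answers.

In the real experiment, each private mark independently flips the answer to any one given query in its sample's list with probability $1/n$, and it flips at most one answer. The same holds if we keep the mark with probability $\rho$ and then assign it a time as in Definition 4.3. So every transcript has the same probability under both rules.

Each acceptance probability has changed by less than $0.02$ in total. The gap is therefore at least $1/3-0.04>1/4$. ∎

*Proof of Theorem 4.1.* Suppose $s\le c(1-\rho)^rm^{4/5}$, so that $mt^5\le(10c)^5(1-\rho)^{5r}$. Let $K=\lfloor\kappa/t\rfloor$. Let $\tau_K$ be the flat shape with $K$ points whose mark sets are disjoint and have size $r$. Take

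$$y_{\rm yes}=3\langle1\rangle+\tfrac1K\tau_K,\qquad y_{\rm no}=3\langle1/2\rangle+\langle3/2\rangle+\tfrac1K\tau_K.$$

Then $P_j(y_{\rm no})-P_j(y_{\rm yes})$ is the constant

$$\delta_j=3\cdot2^{-j}+(3/2)^j-3,\qquad\text{where }\delta_1=\delta_2=0\text{ and }|\delta_j|\le2^j.\tag{3}$$

The left side of (2) is $O(t^2)$, so Lemma 4.4 applies when $c$ is small.

The Poisson means in the two ideal experiments differ only for the unmarked shadow with $j\ge3$. There they differ by $\frac m{10}\frac{t^j}{j!}\delta_j$, and each of them is at least
$$\frac m{10}\frac{t^j}{j!}(K-1)\cdots(K-j+1)\,(1-\rho)^{rj}.$$
Apply Fact 2.2(1), using the quadratic bound for $j=3,4$ and the linear bound for $j\ge5$. This gives

$$d_{TV}^2=O\Big(\sum_{j=3}^4\frac{mt^j}{K^{j-1}(1-\rho)^{rj}}+mt^5\Big)=O\Big(\frac{mt^5}{(1-\rho)^{4r}}\Big)=O(c^5),$$

with constants independent of $\rho$. For small $c$, this contradicts Lemma 4.4. ∎

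## 5 A tight lower bound for every cap

**Theorem 5.1.** *Fix $\rho,\xi\in(0,1)$. Every $\rho$-capped $\varepsilon_0$-tester with $s\le m^{1-\xi}$ samples and $q$ queries satisfies*
$$\min\{s,\ q/n\}\ge(m/s)^{\beta(\rho)-\xi}.$$

Call $g$ *admissible* if $g=0$ or $0<g<(1-2\rho)/\rho$. The supremum of $4+4g$ over admissible $g$ is $\beta(\rho)$. Call a $j$-pattern *spread* if each of its sets has at least $r$ private marks, that is, if it is divisible by $(z_1\cdots z_j)^r$.

The first lemma gives a multiplier that makes every pattern spread while approximately preserving its shadow. Its proof is in Appendix B.

**Lemma 5.2.** *Fix $j\ge1$ and an admissible $g$. For all large $M$, there is a symmetric real polynomial $G_j(z_1,\dots,z_j)$ of degree $O(\log M)$, divisible by $(z_1\cdots z_j)^r$, such that*
$$G_j(\mathbf 1)=1,\qquad\|G_j\|=O(M),\qquad\|TG_j-1\|=O(M^{-g}).$$

Fix an integer $L\ge3$, and let $K$ be a large even integer. A *profile* is a tuple $\Delta=(\Delta_1,\dots,\Delta_L)$, where $\Delta_j$ is a symmetric combination of $j$-patterns. Its width is the largest width of a pattern in it. Put

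$$\|\Delta\|_K=\sum_{j=1}^LK^{1-j}\|\Delta_j\|,\qquad P(y)=(P_1(y),\dots,P_L(y)).$$

Products, $T$, and evaluation at $\mathbf 1$ act on profiles componentwise.

**Lemma 5.3** (Realizing a spread profile). *Let $\Delta$ be a profile of width at most $d$ that contains only spread patterns. There are ensembles $u,u'$, with $u$ flat, whose shapes have weight $O(K)$ and width at most $d$, such that $|u|+|u'|=O(\|\Delta\|_K)$ and*
$$P(u')-P(u)=\Delta+E,\qquad\|E\|_K=O(K^{-2}\|\Delta\|_K),\qquad E(\mathbf 1)=0.$$
*The constants depend only on $L$.*

*Proof.* By symmetry, $\Delta_j=\frac1{j!}\sum_v([v]\Delta_j)\sum_{\pi\in S_j}\pi v$. By linearity, it suffices to treat a profile whose only nonzero component is $\pm K^j\sum_\pi\pi v$, for a spread pattern $v=(X_1,\dots,X_j)$. For this profile we must achieve $|u|+|u'|=O(K)$ and $\|E\|_K=O(1/K)$.

**The shapes.** For positive even integers $w_1,\dots,w_j=O(K)$ and $a\in\{1/2,1,2\}$, define $\tau_v(w,a)$ as follows. It has $w_i/a$ points of *kind* $i$, each of weight $a$. A point of kind $i$ carries the shared marks of $X_i$ and its own fresh copy of the private marks of $X_i$. Since $v$ is spread, $\tau_v(w,1)$ is flat.

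Let $h\le L$. The pattern of an $h$-tuple of points depends only on their kinds and on which of them coincide. Suppose these data specify $k_i$ distinct points of kind $i$. The total weight of the tuples with these data is
$$a^{\,h-\sum_ik_i}\prod_{i=1}^j\ \prod_{l=0}^{k_i-1}(w_i-la),$$
which is a homogeneous polynomial of degree $h$ in $(w,a)$. Expanding in $a$,
$$P_h(\tau_v(w,a))=A_h(w)+aB_h(w)+O(K^{h-2}),$$
where the error is measured in $\|\cdot\|$. The leading term is
$$A_h(w)=\sum_{\iota:[h]\to[j]}w_{\iota(1)}\cdots w_{\iota(h)}\,v_\iota,$$
where $v_\iota$ is the pattern of $h$ distinct points of kinds $\iota(1),\dots,\iota(h)$.

**Removing the first-order term.** As in Richardson extrapolation, we have

$$\begin{aligned}P_h\big(2\tau_v(w,\tfrac12)\big)-P_h\big(\tau_v(w,1)\big)&=+A_h(w)+O(K^{h-2}),\\ P_h\big(\tau_v(w,2)\big)-P_h\big(2\tau_v(w,1)\big)&=-A_h(w)+O(K^{h-2}).\end{aligned}\tag{4}$$

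In both lines the subtracted ensemble is flat. Both errors vanish at $\mathbf 1$, because all three shapes have weight $\sum_iw_i$ and $A_h(w)(\mathbf 1)=(\sum_iw_i)^h$.

**Isolating one order.** Solve the Vandermonde system $\sum_{b=1}^{L+1}\gamma_b\,b^k=\mathbb 1[k=1]$ for $0\le k\le L$. In the sum
$$\sum_{b\in[L+1]^j}\gamma_{b_1}\cdots\gamma_{b_j}\,A_h(Kb),$$
only the bijective maps $\iota$ survive. So the sum equals $K^j\sum_\pi\pi v$ if $h=j$, and $0$ for every other $h\le L$.

Realize each term of this sum, or of its negative, by the line of (4) with the required sign. This uses $O(1)$ shapes of weight $O(K)$, with coefficients $O(1)$. The error satisfies $\|E\|_K\le\sum_hK^{1-h}\,O(K^{h-2})=O(1/K)$. ∎

**Lemma 5.4** (Hard ensembles). *Fix $L$ and an admissible $g$. For all large even $K$, there are ensembles $y_{\rm yes},y_{\rm no}$ of weight at most $4$, with $y_{\rm yes}$ flat and $y_{\rm no}(\langle1/2\rangle)\ge3$, whose shapes have weight $O(K)$ and width $O(\log^2K)$. They satisfy $P(y_{\rm no})(\mathbf 1)=P(y_{\rm yes})(\mathbf 1)$. Moreover, for every $j\le L$ and every $j$-pattern $v$,*

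$$\big|[v]TP_j(y_{\rm no})-[v]TP_j(y_{\rm yes})\big|\le\eta\cdot[v]TP_j(y_{\rm yes}),\qquad\eta=K^{-2-2g}\operatorname{polylog}K.\tag{5}$$

*Proof.* **Cancellation.** Start from $y_{\rm yes}=3\langle1\rangle$ and $y_{\rm no}=3\langle1/2\rangle+\langle3/2\rangle$. By (3), the profile $\Delta^{(0)}=P(y_{\rm no})-P(y_{\rm yes})$ has $\|\Delta^{(0)}\|_K=O(K^{-2})$. Take $G=(G_1,\dots,G_L)$ from Lemma 5.2 with $M=c_0K^2$, where $c_0>0$ is a small constant.

Given $\Delta^{(i)}$, apply Lemma 5.3 to $-G\Delta^{(i)}$, which is symmetric and contains only spread patterns. Add the resulting $u_i$ to $y_{\rm yes}$ and $u_i'$ to $y_{\rm no}$, and call the error $\Delta^{(i+1)}$. Thus
$$P(u_i')-P(u_i)=-G\Delta^{(i)}+\Delta^{(i+1)}.$$
The error is again a profile, and
$$\|\Delta^{(i+1)}\|_K=O(c_0)\,\|\Delta^{(i)}\|_K,\qquad|u_i|+|u_i'|=O(c_0K^2)\,\|\Delta^{(i)}\|_K.$$
Choose $c_0$ so that the norm at least halves in each step and the total added weight is at most $1/2$.

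Stop after $N=\lceil(2+2g)\log_2K\rceil$ steps. Each step increases the width by $O(\log K)$, so the final width is $O(\log^2K)$. Summing over the steps,
$$P(y_{\rm no})-P(y_{\rm yes})=\sum_{i<N}(1-G)\Delta^{(i)}+\Delta^{(N)}.$$
This vanishes at $\mathbf 1$. Let $H$ be its image under $T$. Since $T$ is multiplicative,
$$\|H\|_K=O(M^{-g})\sum_{i<N}\|\Delta^{(i)}\|_K+O(2^{-N})=O(K^{-2-2g}).$$

**Covering the remainder.** If $H=0$, we are done. Otherwise we add the same flat ensemble to both sides, which leaves $H$ unchanged.

The integer $\lfloor(k+1)\rho\rfloor$ is a mode of $\mathrm{Bin}(k,\rho)$. It starts at $0$ and grows with $k$ in steps of at most $1$. So every integer $e\ge0$ is a mode for some $k\le e/\rho$, and then
$$\Pr[\mathrm{Bin}(k+r,\rho)=e]\ge\frac{(1-\rho)^r}{k+1}.$$
Apply this to the number of private marks in each set of a pattern $v$ occurring in $H_j$. We obtain a spread pattern $v^*$ of width $O(\log^2K)$, with the same shared marks as $v$, such that $[v]Tv^*\ge\omega$. Here $\omega=1/\operatorname{polylog}K$ does not depend on $v$.

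Add to both ensembles
$$\sum_{j\le L}\sum_v\frac{|[v]H_j|}{2LK^j\|H\|_K}\ \tau_{v^*}\big((K,\dots,K),1\big).$$
Its weight is at most $1/2$. The tuples with one point of each kind, in order, show that $P_j(\tau_{v^*}((K,\dots,K),1))\ge K^jv^*$ coefficientwise. Hence
$$[v]TP_j(y_{\rm yes})\ge\frac{\omega\,|[v]H_j|}{2L\|H\|_K},$$
which proves (5). ∎

The last lemma handles adaptivity. The *layout* of an ideal experiment consists of its groups, their centers, and the order of the samples, but not the shadows. The proof is in Appendix B.

**Lemma 5.5.** *Fix a layout and a deterministic $\rho$-capped tester with $s$ samples and $q$ queries. Suppose the shadows are independent and have width at most $d$. Let a group of size $j$ have shadow law $\mu_j$ in one experiment and $\mu_j'$ in another, where $|\mu_j'(v)-\mu_j(v)|\le\eta\mu_j(v)$ for all $v$ and $\eta\le1/2$. Then the transcript laws $\Pi,\Pi'$ satisfy*
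$$\mathrm{KL}(\Pi\,\|\,\Pi')\le\eta^2\min\Big\{s,\ \frac{6dq}{\rho n}\Big\}.$$

*Proof of Theorem 5.1.* Choose an admissible $g$ and $\xi'\in(0,1)$ with $(1-\xi')(4+4g)>\beta(\rho)-\xi$. Apply Lemma 5.4 with
$$K=2\lceil(m/s)^{1-\xi'}\rceil,\qquad L=\lceil2/(\xi\xi')\rceil.$$
Every shape has $t|\tau|=O(m^{-\xi\xi'})$, so $(t|\tau|)^L=O(m^{-2})$. In (2), the terms with $j\le L$ vanish and the others sum to $O(m^{-2})$. Thus Lemma 4.4 applies. Adding $\lambda\langle1\rangle$ to both ensembles preserves (5).

In either ideal experiment, the expected number of groups with more than $L$ samples is $O(1/m)$. After deleting such groups, the acceptance probabilities still differ by at least $1/5$.

The layouts now have the same law, because the totals $P_j(\cdot)(\mathbf 1)$ agree for $j\le L$. Given the layout, the shadows are independent. By (5) and the equality of the totals, their laws satisfy the hypothesis of Lemma 5.5 with $d=O(\log^2K)$.

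Some fixed layout and coins therefore give transcript laws at total variation distance at least $1/5$. Pinsker's inequality and Lemma 5.5 yield
$$\min\{s,q/n\}\ge\frac{K^{4+4g}}{\operatorname{polylog}K}\ge(m/s)^{\beta(\rho)-\xi}.\qquad∎$$

**Corollary 5.6.** *Fix $\rho\in(0,1)$ and $0<\varepsilon\le\varepsilon_0$. For $m\le n^C$, the sample complexity of $\rho$-capped testing is $m^{\alpha(\rho)\pm o(1)}$. If also $m\ge n$, the query complexity is $m^{\alpha(\rho)\pm o(1)}\,n^{1-\alpha(\rho)}$.*

*Proof.* For the upper bounds, apply Theorem 3.1 with $s=Am^{\alpha(p)}$ and with $s=m^{\alpha(p)}n^{1-\alpha(p)}/A$, respectively. Let $p$ approach $\min\{\rho,1/2\}$.

For the sample lower bound, Theorem 5.1 gives $s>m^{1-\xi}$ or $s^{1+\beta-\xi}\ge m^{\beta-\xi}$. For the query lower bound, draw each sample only when it is first queried, so that we may take $s=q$. Then $q>m^{1-\xi}$ or $q^{1+\beta-\xi}\ge nm^{\beta-\xi}$. In both cases, let $\xi\to0$. ∎

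## A Deferred proofs from Section 3

*Proof of Lemma 3.2.* By Markov's inequality, with probability at least $0.99$ over $J$,
$$\Pr_{x,x'\sim D}\big[x_J=x'_J\text{ and }d_H(x,x')>\delta\big]\le100(1-\delta)^\ell\le\frac{\delta}{2m}.$$
Fix such a $J$, and suppose that $\sum_U\operatorname{dist}(mD(U),\mathbb Z)\le\delta m$. The cells of mass below $1/(2m)$ then have total mass at most $\delta$. We transform $D$ into an $m$-uniform distribution in three steps.

First, move the mass of each cell $U$ to one representative drawn from $D$ conditioned on $U$. The expected cost is at most
$$2\delta+2m\sum_UD(U)^2\,\Pr\big[d_H(x,x')>\delta\mid x,x'\in U\big]\le3\delta.$$
Fix representatives that achieve this bound.

Second, round each $mD(U)$ to the nearest integer. Add or remove at most $\delta m$ units so that the integers sum to $m$. This costs at most $\delta$ in total variation, and hence in EMD. It gives the uniform distribution on a multiset of $m$ strings.

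Third, overwrite the first $\lceil\log_2m\rceil$ bits of these strings with distinct labels. This costs at most $\delta$.

The result is $m$-uniform and lies within $5\delta<\varepsilon$ of $D$, a contradiction. ∎

*Proof of Lemma 3.3.* We use the identity $\mathbb E\,w^{\mathrm{Bin}(d,p)}=(1-p+pw)^d$. For $p=1/2$, take $\phi(u)=(-1)^u$.

For $p<1/2$, put $h(z)=b^{-2z/(1-z)}$, so that $h(0)=1$. By (1), away from $z=1$ we have $|h|=b$ on $\partial\mathbb D_1$ and $|h|=b^{-(1-2p)/p}$ on $\partial\mathbb D_p$. Between the two circles, $h$ is bounded.

The region between the circles contains $0$. Apply the residue theorem to it after removing a small neighborhood of $1$, and let that neighborhood shrink. This gives
$$\mathbb 1[d=0]=\frac1{2\pi i}\oint_{\partial\mathbb D_1}z^dh(z)\frac{dz}z-\frac1{2\pi i}\oint_{\partial\mathbb D_p}z^dh(z)\frac{dz}z.$$
The first term has modulus at most $b$. The real part of the second term, with its sign, equals $\mathbb E\,\phi(\mathrm{Bin}(d,p))$ for
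$$\phi(u)=-\operatorname{Re}\ \frac1{2\pi i}\oint_{\partial\mathbb D_p}\Big(\frac{z-1+p}p\Big)^uh(z)\frac{dz}z.$$
Since $|z|\ge1-2p$ on $\partial\mathbb D_p$, we have $|\phi(u)|\le\frac p{1-2p}\,b^{-(1-2p)/p}$. ∎

## B Deferred proofs from Section 5

*Proof of Lemma 5.2.* If $g=0$, take $G_j=(z_1\cdots z_j)^r$. Otherwise put $\rho'=1/(g+2)$, so that $\rho<\rho'<1/2$.

**One variable.** Let $f_0(z)=M^{-2z/(1-z)}$. Then $f_0(0)=1$. By (1), $|f_0|\le M$ in the open unit disc and $|f_0|\le M^{-g}$ in the interior of $\mathbb D_{\rho'}$.

Choose constants $\vartheta<1$ close to $1$ and then $\sigma>0$ small, so that the closed disc $B$ with center $1-\rho$ and radius $\rho+2\sigma$ satisfies $\vartheta B\subset\operatorname{int}\mathbb D_{\rho'}$. In particular, $0\notin B$ and $\vartheta(1+2\sigma)<1$.

By Cauchy's estimate, the Taylor coefficients of $f_0(\vartheta z)$ are at most $M\vartheta^k$ in absolute value. Truncating at a suitable degree $O(\log M)$ therefore gives a real polynomial $f=\sum_kf_kz^k$ with
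$$f(0)=1,\qquad|f_k|\le M\vartheta^k,\qquad\sup_B|f|\le2M^{-g}.$$

**Several variables.** Integrating over a circle $|\zeta|=R>\max_l|z_l|$, define
$$Q(z)=\frac1{2\pi i}\oint f(\zeta)\prod_{l=1}^j\Big(\frac{z_l}{z_l-\zeta}\Big)^r\frac{d\zeta}\zeta=(-1)^{rj}\sum_{k_1,\dots,k_j\ge r}f_{k_1+\dots+k_j}\prod_{l=1}^j\binom{k_l-1}{r-1}z_l^{k_l}.$$
The second expression comes from expanding in powers of $z_l/\zeta$. It shows that $Q$ is a symmetric real polynomial of degree $O(\log M)$, divisible by $(z_1\cdots z_j)^r$. It also gives $\|Q\|\le M(\vartheta/(1-\vartheta))^{rj}=O(M)$.

Now suppose that $|z_l-(1-\rho)|\le\rho+\sigma$ for all $l$. The integrand has residue $1$ at $\zeta=0$, and its other poles lie inside $B$. On $\partial B$ it is $O(M^{-g})$, since $|z_l-\zeta|\ge\sigma$ and $|\zeta|$ is bounded away from $0$. Hence $Q(z)=1+O(M^{-g})$.

Equivalently, $|TQ-1|=O(M^{-g})$ on the polydisc of radius $1+\sigma/\rho$. Summing Cauchy's estimates over all coefficients gives $\|TQ-1\|=O(M^{-g})$. In particular, $Q(\mathbf 1)=1+O(M^{-g})$. Take $G_j=Q/Q(\mathbf 1)$. ∎

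*Proof of Lemma 5.5.* A transcript specifies an ordered list of queries and answers for each group $i$. Let $p_i$ and $p_i'$ be the probabilities, in the two experiments, that this fixed list of queries receives these answers. By independence, the transcript has probabilities $\prod_ip_i$ and $\prod_ip_i'$.

Put $\Lambda_i=p_i'/p_i$. Both $p_i$ and $p_i'$ are averages of the same nonnegative function of the shadow, so $|\Lambda_i-1|\le\eta$. Also $\mathbb E_\Pi\Lambda_i=1$, because $\Lambda_i\Pi$ is the transcript law when only group $i$ has its shadow law changed. Since $-\ln(1+x)\le-x+x^2$ for $x\ge-1/2$,

$$\mathrm{KL}(\Pi\|\Pi')=\sum_i\mathbb E_\Pi[-\ln\Lambda_i]\le\mathbb E_\Pi\sum_i(\Lambda_i-1)^2.\tag{6}$$

At most $s$ groups are queried, and $\Lambda_i=1$ for the others. This gives the bound $\eta^2s$.

For the second bound, call an answer a *hit* if it differs from the center's bit. Each query in a fixed list is a hit with probability at most $\nu=d/(\rho n)$. Call a group *exposed* once it has produced a hit or received more than $1/(2\nu)$ queries.

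At most $2\nu q$ groups receive that many queries. For a group that is not yet exposed, its list of past queries has probability at least $1/2$ of producing no hit. The next query to it is therefore a hit with conditional probability at most $2\nu$. So the expected number of exposed groups is at most $4\nu q$, and they contribute at most $4\eta^2\nu q$ to (6).

Now consider a group that ends unexposed after $q_i$ queries. Write $p_i=1-h$ and $p_i'=1-h'$, where $h$ and $h'$ are the probabilities that its fixed list of queries produces a hit. Then $h\le\nu q_i\le1/2$ and $|h'-h|\le\eta h$. It follows that
$$(\Lambda_i-1)^2\le(2\eta h)^2\le2\eta^2\nu q_i.$$
These groups contribute at most $2\eta^2\nu q$. The total in (6) is thus at most $6\eta^2\nu q$. ∎
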